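# Depth Laws for Distributed Scalar Estimation with One-Bit Exchange of Estimates over Markovian Switching Topologies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Guo, Zhao and Zhang obtain a mean-square error of order $1/k$ when each sensor sends its current estimate through a noisy one-bit channel. This paper asks how the best constant in that rate depends on the network. We consider a scalar parameter measured by one sensor and statistically identical links with Markovian switching. The constant is taken at the worst sensor and multiplied by the Fisher information of one link.

We optimize over regular stochastic approximation algorithms, which have step size $1/k$, any finite state dimension and a smooth nondegenerate equilibrium. On every network of depth $d$, a spectral shaping algorithm achieves
$$(1+o(1))\frac{d\ln^2 d}{2\pi^2\ln\ln d}.$$
This is optimal on the worst networks, including the factor $1/(2\pi^2)$. Every bounded-degree network requires at least order $d/\ln d$, and some attain it. For arbitrary algorithms with asymptotically sub-Gaussian errors, the variance proxy is at least of order $d/\ln^2d$ on bounded-degree networks of polynomial size.

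**Key words:** Distributed estimation, one-bit communication, stochastic approximation, fundamental limits, Poisson–Jensen formula

## 1 Introduction

### 1.1 Background and Motivations

Wang et al. (2024) proposed the estimation-fusion type quantized distributed identification (EFTQDI) algorithm. In their model, a sensor transmits a linear function of its current estimate. The channel adds noise, and the receiver learns only whether the sum lies below a fixed threshold. With step size $1/k$ and suitable gains, their mean-square error bound is $O(1/k)$.

Under this rule, one number serves as both a sensor's answer and its message. The two roles conflict:

- A sensor that reacts quickly to incoming bits passes on fresh information, but its own estimate is noisy.
- A sensor that averages for a long time removes noise, but the sensors behind it receive stale information.

This raises a question: **if every sensor must have error at most $V/k$, how small can $V$ be, and which feature of the network decides it?**

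The electrical analogy for network estimation (Barooah and Hespanha, 2008) suggests effective resistance. We show that, for stochastic approximation on bounded-degree networks, the deciding feature is hop distance from the data.

### 1.2 Related literature

The closest work belongs to three groups.

**Distributed estimation over imperfect links:** Kar et al. (2012) and Bajovic et al. (2026) compute asymptotic covariances of specified recursions. Ke et al. (2024) trade convergence rate against data rate. Liu et al. (2026) reach the Cramér–Rao bound by designing the one-bit messages. Here the message is fixed to be the estimate, and the recursion is optimized.

**Learning from noisy estimates:** Vives (1993), Krishnamurthy and Rojas (2024), and Da Col and Rojas (2026) study prescribed updates with a common prior. In the last two papers, the convergence exponent deteriorates with the number of relays. Krishnamurthy and Rojas restore the rate $1/k$ by rescaling the prior. Our question concerns the optimal constant once that rate holds. Carpentiero et al. (2026) find a distance-dependent loss in decentralized testing, caused by one-step transmission delays. Such fixed delays do not affect our constant.

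**Limits of long cascades:** Middleton and Braslavsky (2010) use Bode-type integrals to bound disturbance amplification in vehicle strings. Lin et al. (2012) show the benefit of asymmetric gains in such strings. Work on information velocity studies how quickly messages cross noisy relays (Ling and Scarlett, 2021; Domanovitz et al., 2023). We borrow logarithmic integrals from the first line of work. For arbitrary algorithms, we use the information percolation method of Evans and Schulman (1999) and Polyanskiy and Wu (2015).

To our knowledge, the depth laws below do not appear in this literature.

### 1.3 Main contribution

All results concern a scalar parameter, one measuring sensor and identical links.

- **Problem aspect:** We minimize the worst-sensor error constant over all regular stochastic approximation algorithms. Sensors may use different nonlinear updates, any finite state dimension, and feedback through the network.

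- **Algorithm aspect:** We design relays whose errors have an approximately $1/f$ spectrum in logarithmic time. On a two-way path of length $d$, their constant is $O(d\ln^2d/\ln\ln d)$. EFTQDI with equal link weights has a constant of order at least $d^3$ for all gains that give its $O(1/k)$ rate.

- **Result aspect:** Within this class, we find the exact asymptotics on the worst networks of depth $d$. We also find the exact order, $d/\ln d$, on the best networks of degree at most 12. A nearly linear lower bound extends to all algorithms with asymptotically sub-Gaussian errors, on bounded-degree networks of polynomial size.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results, which Section 5 proves. Section 6 evaluates an example, and Section 7 concludes.

*Notations.* $\Pi_X$ is projection onto $X$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. The letter $c$ denotes a constant that may change from line to line. On $\mathbb R$, put
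$$d\mu=\frac{d\omega}{2\pi},\qquad d\mu_0=\frac{d\mu}{\omega^2+1/4},\qquad g(S)=\exp\int\ln S\,d\mu_0 .$$
The measure $\mu_0$ has mass one, so $g$ is a geometric mean. In frequency integrals and spectra, a transfer function $T(s)$ is evaluated at $s=-\frac12+\mathrm i\omega$. We write $\|T\|^2=\int|T|^2d\mu$.

## 2 Problem formulation

### 2.1 Graph Preliminaries

The union topology is a finite digraph $\mathcal G=(\mathcal V,\mathcal E)$ without self-loops. A link $e$ runs from $e^-$ to $e^+$. A finite Markov chain $m_k$ determines the indicator $r_{k,e}$ that $e$ is active at time $k$.

Sensor $0$ is the source. The *depth* $d\ge1$ is the largest directed distance from $0$ to a sensor. The *degree* $\Delta$ is the largest number of links at a sensor, counting both incoming and outgoing links. For $\chi:\mathcal V\to\mathbb R$, write $\nabla_e\chi=\chi(e^+)-\chi(e^-)$.

### 2.2 System Description

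Let $\theta_{k,i}$ be sensor $i$'s estimate of $\theta\in\mathbb R$. The source measures $z_{k,o}$, and an active link $e$ delivers $z_{k,e}$, where
$$z_{k,o}=I_{\{\theta+v_k\le \bar y_0\}},\qquad z_{k,e}=I_{\{\theta_{k-1,e^-}+w_{k,e}\le \bar y\}}. \tag{1}$$
The thresholds $\bar y_0,\bar y$ are fixed. This is the scalar model of Wang et al. (2024), with encoder $\psi_k=1$ and one nonzero regressor. Define
$$F(x)=\mathbb P(x+v_k\le\bar y_0),\qquad G(x)=\mathbb P(x+w_{k,e}\le\bar y).$$

### 2.3 Assumptions

**Assumption 1.** Every sensor is reachable from $0$. The chain is homogeneous and ergodic, and each link is active with stationary probability $p>0$.

**Assumption 2.** The parameter lies in the interior of a known compact interval $\Omega$. All estimates lie in $\Omega$.

**Assumption 3.** The families $\{v_k\}$ and $\{w_{k,e}\}$ are each i.i.d., and are independent of each other and of the chain. The known functions $F,G$ are $C^2$ with strictly negative derivatives.

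The Fisher informations per time step of the measurement and of a link are
$$J=\frac{F'(\theta)^2}{F(\theta)(1-F(\theta))},\qquad K=\frac{p\,G'(\theta)^2}{G(\theta)(1-G(\theta))}.$$

**Definition 1.** A *stochastic approximation algorithm* has deterministic initial states and updates
$$\xi_{k,i}=\Pi_{\Xi_i}\Big\{\xi_{k-1,i}+\frac1k h_i(\xi_{k-1,i},m_k,Z_{k,i})\Big\},\qquad \theta_{k,i}=\varphi_i(\xi_{k,i}). \tag{2}$$
Here $\Xi_i$ is a closed convex set of any finite dimension, and $Z_{k,i}$ lists the bits obtained by $i$ at time $k$. The maps $h_i,\varphi_i$ are Lipschitz in the state.

Let $\bar h(\xi,\vartheta)$ be the stacked mean update at state $\xi$ and parameter $\vartheta$, with the chain stationary. The algorithm is *regular* at $\theta$ if the following hold.

- **(R1)** For $\vartheta$ near $\theta$, there is a $C^1$ curve $\xi^*(\vartheta)$ in the interior of $\prod_i\Xi_i$ with $\bar h(\xi^*(\vartheta),\vartheta)=0$ and $\varphi_i(\xi_i^*(\vartheta))=\vartheta$. The maps $h_i,\varphi_i$ are $C^2$ near $\xi^*(\theta)$, and $A=\partial_\xi\bar h(\xi^*(\theta),\theta)$ is nonsingular.
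- **(R2)** $\mathbb E|\xi_k-\xi^*(\theta)|^2=O(1/k)$.

The *error constant* of an algorithm is
$$V=\max_i\limsup_{k\to\infty}k\,\mathbb E(\theta_{k,i}-\theta)^2 .$$
Our goal is to determine $V^*$, the infimum of $V$ over regular algorithms on a given network.

**Remark 2.1.** Condition (R1) excludes algorithms that simply store the true value. With step size $1/k$ and common link weight $a_0>0$, EFTQDI is
$$\begin{aligned}
\hat\theta_{k,e}&=\Pi_\Omega\Big\{\hat\theta_{k-1,e}+\frac\gamma k r_{k,e}\big(G(\hat\theta_{k-1,e})-z_{k,e}\big)\Big\},\\
\theta_{k,i}&=\Pi_\Omega\Big\{\theta_{k-1,i}+\frac\beta k\Big[I_{\{i=0\}}\big(F(\theta_{k-1,0})-z_{k,o}\big)+a_0\sum_{e^+=i}r_{k,e}(\hat\theta_{k-1,e}-\theta_{k-1,i})\Big]\Big\}.
\end{aligned}\tag{3}$$
It has the form (2). For this algorithm, (R2) is the rate in Theorem 4.2 of Wang et al. (2024).

## 3 Algorithm Design

Each relay forms an input whose mean is linear in its parents' values of $G(\theta_{k,j})$. It then filters that input in logarithmic time.

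Call a real rational filter $H$ *admissible* if it is strictly proper, its poles lie in $\operatorname{Re}s<-\frac12$, and $H(0)=1$.

**Algorithm 1 (filtered relaying).** For each $i\ne0$, choose a nonempty set $\mathcal P_i$ of incoming links, so that the chosen links contain no directed cycle. Choose an admissible filter with minimal realization $H_i(s)=\mathsf c_i(sI-\mathsf A_i)^{-1}\mathsf b_i$. Write $\bar z_{k,i}=G(\theta_{k,i})$.

1. **Source.** Update the running mean and invert $F$:
$$\xi_{k,0}=\xi_{k-1,0}+\frac{z_{k,o}-\xi_{k-1,0}}k,\qquad \theta_{k,0}=F^{-1}\big(\Pi_{F(\Omega)}\xi_{k,0}\big).$$
2. **Reception.** For $i\neq0$, compensate for inactive links:
$$y_{k,i}=\bar z_{k-1,i}+\frac1{p|\mathcal P_i|}\sum_{e\in\mathcal P_i}r_{k,e}(z_{k,e}-\bar z_{k-1,i}).$$
3. **Filtering.** Set
$$\xi_{k,i}=\xi_{k-1,i}+\frac{\mathsf A_i\xi_{k-1,i}+\mathsf b_iy_{k,i}}k,\qquad \theta_{k,i}=G^{-1}\big(\Pi_{G(\Omega)}\mathsf c_i\xi_{k,i}\big).$$

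**Spectral design.** Fix $\epsilon>0$ and let $d$ be large. Put
$$b=\frac{\ln d}{\ln\ln d},\qquad \lambda=\frac{(1+\epsilon)db}{2\pi},\qquad N=\lceil\ln d\,\ln\ln d\rceil,\qquad \alpha_r=b\,(d/b)^{r/N}.$$
Define the target spectra
$$S^{(t)}(\omega)=\frac{t}{\omega^2+1/4}+\lambda\Psi(\omega),\qquad \Psi(\omega)=\frac2\pi\sum_{r=0}^{N-1}\frac{\alpha_{r+1}-\alpha_r}{\omega^2+\alpha_r^2}.$$
Let $t_0$ be the maximum of $K/J$ over $\theta\in\Omega$. For $j=1,\dots,d$, define $t_j$ and $H^{(j)}$ by
$$g(S^{(t_j)})=g(S^{(t_{j-1})}+1),\qquad |H^{(j)}|^2=\frac{S^{(t_j)}}{S^{(t_{j-1})}+1}. \tag{4}$$
Take the spectral factor with $H^{(j)}(0)>0$ and all finite zeros and poles in $\operatorname{Re}s<-\frac12$. Route along a shortest-path tree, and give $H^{(j)}$ to each sensor at distance $j$.

**Remark 3.1.** The design is computed offline and does not use $\theta$. The function $\Psi$ approximates $1/|\omega|$ for $b\ll|\omega|\ll d$. The first equation in (4) ensures $H^{(j)}(0)=1$.

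## 4 Main results

### 4.1 Notation

Treat the measurement as an extra, always active link $o$ with $o^+=0$. Put $\bar{\mathcal E}=\mathcal E\cup\{o\}$, $(G_o,K_o)=(F,J)$, and $(G_e,K_e)=(G,K)$ for $e\in\mathcal E$.

The mean update depends on link $e$ through its input $u_e$, because the bit equals one with probability $G_e(u_e)$. Let the column $B_e$ be the derivative of the mean update with respect to $u_e$ at equilibrium. Let the row $C_i$ be the derivative of $\varphi_i$ with respect to the stacked state. Then $B_e$ is supported on block $e^+$, $C_i$ is supported on block $i$, and
$$A=A_{\rm loc}+\sum_{e\in\mathcal E}B_eC_{e^-}, \tag{5}$$
where $A_{\rm loc}$ is block diagonal. Define
$$T_{i,e}(s)=C_i(sI-A)^{-1}B_e,\qquad S_i=\sum_{e\in\bar{\mathcal E}}\frac K{K_e}|T_{i,e}|^2,\qquad \Gamma_d=\frac{d\ln^2d}{2\pi^2\ln\ln d}.$$

Errors are *asymptotically sub-Gaussian with proxy* $U\geq1$ if, for some neighborhood $\Theta$ of $\theta$, every sensor $i$ and every integer $q\ge1$,
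$$\limsup_{k\to\infty}\ \sup_{\vartheta\in\Theta}\mathbb E_\vartheta\big[k^q(\theta_{k,i}-\vartheta)^{2q}\big]\le q!\,U^q. \tag{6}$$

Assumptions 1–3 are in force throughout. In limits as $d\to\infty$, the data $F,G,\Omega,p,\theta$ are fixed, and the error terms are uniform in the network and the chain. The limit $k\to\infty$ is always taken first.

### 4.2 Convergence properties

The first lemma gives constraints obeyed by every regular algorithm.

**Lemma 4.1.** For a regular algorithm, no $T_{i,e}$ has a pole in $\operatorname{Re}s\ge-\frac12$, and
$$\int S_i\,d\mu\le KV,\qquad T_{i,o}(0)=1. \tag{7}$$
Moreover, for every $\chi:\mathcal V\to\mathbb R$ and $f\in\bar{\mathcal E}$,
$$\big(\chi(i)-\chi(f^+)\big)T_{i,f}=\sum_{e\in\mathcal E}(\nabla_e\chi)\,T_{i,e}T_{e^-,f}. \tag{8}$$

The second lemma gives the exact performance of Algorithm 1.

**Lemma 4.2.** Algorithm 1 is regular, and
$$\lim_{k\to\infty}k\,\mathbb E(\theta_{k,i}-\theta)^2=\frac1K\int S_i\,d\mu .$$
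Its transfer functions satisfy
$$T_{0,f}=\frac{I_{\{f=o\}}}{s+1},\qquad T_{i,f}=\frac{H_i}{|\mathcal P_i|}\sum_{e\in\mathcal P_i}\big(T_{e^-,f}+I_{\{f=e\}}\big). \tag{9}$$
It satisfies (6) with $U=\max\{1,cV\}$, where $c$ depends only on $F,G,\Omega,p$.

**Theorem 4.1.** On every network of sufficiently large depth $d$, the spectral design uses at most $N+1$ states per sensor and achieves
$$KV\le(1+\epsilon+o(1))\Gamma_d .$$
Hence $KV^*\le(1+o(1))\Gamma_d$.

To show sharpness, define the network $\mathcal C_{n,L}$ as follows. Start with the path $0\to1\to\dots\to n$. For each $j$, add a return path of $L$ links from $j$ to $j-1$, through $L-1$ new sensors. Thus $\mathcal C_{n,1}$ is the two-way path. Let $\mathcal C_{n,\infty}$ be the one-way path, with no return links.

**Theorem 4.2.** On $\mathcal C_{n,L}$, as $n\to\infty$ and uniformly in $1\le L\le\infty$,
$$KV^*\ge(1-o(1))\frac{\Gamma_n}{1+1/L}.$$
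Consequently, $KV^*\sim\Gamma_d$ on the one-way path of length $d$, and
$$\sup_{\mathcal G\text{ of depth }d}KV^*\sim\frac{d\ln^2d}{2\pi^2\ln\ln d}.$$
The last statement also holds with the supremum restricted to balanced, strongly connected networks with $\Delta\le4$.

**Remark 4.1.** On the one-way path, a hop multiplies $g(S)$ by at least $\exp\int\ln(1+1/S)\,d\mu_0$. Under a variance budget $u$, the smallest exponent is asymptotic to $\ln^2u/(\pi^2u)$, and a $1/f$ spectrum achieves it. The geometric mean has room to grow only from about $d$ to $u$. This accounts for the factor $2\ln\ln d$.

Additional routes can improve the constant by only logarithmic factors when the degree is bounded.

**Theorem 4.3.** Every regular algorithm on every network satisfies
$$6\Delta KV\ln(2JV)\ge d. \tag{10}$$
Hence $KV^*\ge(1-o(1))\,d/(6\Delta\ln d)$. Conversely, for each $d\ge2$ there is a network with two-way links, depth $d$ and $\Delta\le12$ on which
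$$KV^*\le\frac{8d}{\ln d}+\frac KJ\sqrt d .$$

**Remark 4.2.** Theorems 4.1 and 4.3 give $V^*=d^{1+o(1)}$ on every bounded-degree family. This includes three-dimensional cubic grids, whose effective resistances stay bounded.

The next result drops the recursion (2).

**Theorem 4.4.** Let $\theta_{k,i}$ be any measurable function of the bits obtained by $i$ up to time $k$, the chain up to time $k$, and an independent shared random seed. If (6) holds, then
$$d\le c\,\Delta\,U\ln(2U)\ln(2|\mathcal E|U),$$
where $c$ depends only on $F,G,\Omega$. On bounded-degree networks with $|\mathcal E|=d^{O(1)}$, the best proxy over all such algorithms therefore lies between constant multiples of $d/\ln^2d$ and $\Gamma_d$.

Finally, we compare with EFTQDI.

**Proposition 4.1.** On the two-way path $\mathcal C_{d,1}$, for all $\beta,\gamma,a_0>0$ such that (3) satisfies (R2),
$$KV\ge\frac{2d^3+d}3 .$$

## 5 Proofs of the main results

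We use three standard tools. Let $\mathcal F_k$ be generated by the chain and the noises up to time $k$. The first tool is the Poisson-equation method (Benveniste et al., 1990).

**Lemma 5.1.** Let $u(m)$ have stationary mean zero, let $Y_l$ be $\mathcal F_{l-1}$-measurable, and let $q\ge2$. For $k>n\ge1$,
$$\Big\|\sum_{l=n+1}^ku(m_l)Y_l\Big\|_q\le c\Big(\sum_{l=n+1}^k\|Y_l\|_q^2\Big)^{1/2}+c\sum_{l=n+1}^{k-1}\|Y_{l+1}-Y_l\|_q .$$

**Proof.** Write $u=\hat u-\mathbf P\hat u$, where $\mathbf P$ is the transition matrix. Then
$$u(m_l)=[\hat u(m_l)-\mathbf P\hat u(m_{l-1})]+[\mathbf P\hat u(m_{l-1})-\mathbf P\hat u(m_l)].$$
Apply the Burkholder and Minkowski inequalities to the first part, and sum the second by parts. ∎

**Lemma 5.2.** Let $T\not\equiv0$ be real rational, with no pole in $\operatorname{Re}s\ge-\frac12$. Let $S,S'$ be nonzero, nonnegative rational functions of $\omega$.

(i) $g(|T|^2)\ge T(0)^2$, with equality if $T$ has no zero in $\operatorname{Re}s>-\frac12$.

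(ii) $g(S+S')\ge g(S)+g(S')$ and $g(S)\le\int S\,d\mu$.

(iii) If $T$ is strictly proper, then $|T(s)|^2\le\|T\|^2/(2\operatorname{Re}s+1)$ for $\operatorname{Re}s>-\frac12$.

**Proof.** The measure $\mu_0$ is harmonic measure at $0$ for the half-plane $\operatorname{Re}s>-\frac12$. So (i) is the Poisson–Jensen formula. In particular, $g(\omega^2+\frac14)=g(|s+1|^2)=1$.

For (ii), use $g(X)\le\int X\,d\mu_0$. Add this inequality for $X=S/(S+S')$ and $X=S'/(S+S')$ to get the first claim. Take $X=(\omega^2+\frac14)S$ to get the second.

Part (iii) follows from Plancherel's theorem and Cauchy–Schwarz in the Laplace integral. ∎

**Lemma 5.3** (Polyanskiy and Wu, 2015, Theorem 5 and Eq. (17)). Consider a finite Bayesian network with finite alphabets and source node $X$. For each other node $v$, let $\eta_v^{\rm KL}$ be the supremum of the ratio of output to input Kullback–Leibler divergence for the kernel from its parents. Keep each $v$ independently with probability $\eta^{\rm KL}_v$. For any set of nodes $Y$, the mutual information $I(X;Y)$ is at most the entropy of $X$ times the probability that a kept directed path joins $X$ to $Y$.

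### 5.1 Proof of Lemma 4.1

Constants in this proof may depend on the algorithm and the network.

**Linearization.** Put $x_k=\xi_k-\xi^*(\theta)$. Let $z^*_{k,e}$ be the bit produced by the same noise when the link input is $\theta$. Let $\zeta_k$ be the stacked update $h$ evaluated at $\xi^*(\theta)$, $m_k$ and these bits.

Subtract $\zeta_k$ from the actual update. Given $\mathcal F_{k-1}$ and $m_k$, the difference has mean $A(m_k)x_{k-1}+O(|x_{k-1}|^2)$, where $A(m)$ has stationary mean $A$. The remainder bound is global because $h$ grows at most linearly. Hence
$$x_k=\Big(I+\frac Ak\Big)x_{k-1}+\frac1k\big(\zeta_k+\rho^{(1)}_k+\rho^{(2)}_k+\rho^{(3)}_k\big),$$
with the following remainders.

- The term $\rho_k^{(1)}$ is the centered difference, so it is a martingale difference. Actual and starred bits disagree with probability $O(\mathbb E|x_{k-1}|)$. Thus $\mathbb E|\rho_k^{(1)}|^2=O(k^{-1/2})$.
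- The term $\rho_k^{(2)}$ equals $(A(m_k)-A)x_{k-1}$.
- The term $\rho_k^{(3)}$ collects the Taylor remainder and the projection. The projection moves the state by at most $c(1+|x_{k-1}|)/k$. For large $k$, it acts only when $|x_{k-1}|$ exceeds a fixed positive number. Thus $|\rho_k^{(3)}|\le c|x_{k-1}|^2$ for large $k$.

Also, $\|x_k-x_{k-1}\|_2=O(1/k)$. With $\Phi_{k,l}=\prod_{t=l+1}^k(I+A/t)$,
$$x_k=\Phi_{k,n}x_n+\sum_{l=n+1}^k\frac{\Phi_{k,l}}l\big(\zeta_l+\rho_l^{(1)}+\rho_l^{(2)}+\rho_l^{(3)}\big). \tag{11}$$

Fix $R>1$ and take $n=\lceil k/R\rceil$. Uniformly for $n\le l\le k$, we have $\Phi_{k,l}=\exp(A\ln(k/l))+O(1/k)$. The three remainder sums in (11) have $L^1$ norms $O(k^{-3/4})$, $O(1/k)$ and $O(1/k)$, the second by Lemma 5.1. Expanding $\varphi_i$ gives
$$\sqrt k(\theta_{k,i}-\theta)=\sqrt k\,C_i\Phi_{k,n}x_n+\sqrt k\sum_{l=n+1}^k\frac{C_i\Phi_{k,l}\zeta_l}l+\varepsilon_k,\qquad\|\varepsilon_k\|_1\to0 .$$

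Each $\zeta_l$ is a bounded martingale difference plus a function of $m_l$ with stationary mean zero. By (R2) and Lemma 5.1, all terms other than $\varepsilon_k$ are bounded in $L^2$. So $\varepsilon_k$ is bounded in $L^2$, and interpolation gives $\|\varepsilon_k\|_{4/3}\to0$.

**Variance bound.** Define the scores and a test variable by
$$\eta_{l,e}=\frac{r_{l,e}G_e'(\theta)(z^*_{l,e}-G_e(\theta))}{G_e(\theta)(1-G_e(\theta))},\qquad W_k=\sqrt k\sum_{l=n+1}^k\sum_{e\in\bar{\mathcal E}}\frac{C_i\Phi_{k,l}B_e}{lK_e}\,\eta_{l,e}. \tag{12}$$
The variable $W_k$ is bounded in $L^4$, so $\mathbb E\varepsilon_kW_k\to0$.

Each score has mean zero given the whole chain and all other noises. It is therefore orthogonal to $x_n$, to the other scores, and to $\zeta_{l'}$ for $l'\neq l$. Differentiating the Bernoulli probabilities and using ergodicity gives $\mathbb E\zeta_l\eta_{l,e}\to B_e$ and $\mathbb E\eta_{l,e}^2\to K_e$.

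By Riemann summation, both $\mathbb E[\sqrt k(\theta_{k,i}-\theta)W_k]$ and $\mathbb EW_k^2$ converge to
$$I_R=\sum_{e\in\bar{\mathcal E}}\frac1{K_e}\int_0^{\ln R}\big(C_i\exp(At)B_e\big)^2\exp(t)\,dt .$$
Cauchy–Schwarz gives $I_R\le V$. Let $R\to\infty$. Each exponential polynomial $C_i\exp(At)B_e\exp(t/2)$ is then square integrable, which proves the claim about poles. Plancherel's theorem gives the inequality in (7).

**Identities.** Differentiating the equations in (R1) gives $A\dot\xi^*+B_o=0$ and $C_i\dot\xi^*=1$. Hence $T_{i,o}(0)=-C_iA^{-1}B_o=1$.

For (8), we use a commutator identity of the kind behind the estimate of Combes and Thomas (1973). Let $D$ multiply block $j$ by $\chi(j)$, and put $\mathcal R=(sI-A)^{-1}$. By (5),
$$D\mathcal R-\mathcal RD=\mathcal R(DA-AD)\mathcal R=\sum_{e\in\mathcal E}(\nabla_e\chi)\,\mathcal RB_eC_{e^-}\mathcal R .$$
Multiply by $C_i$ on the left and $B_f$ on the right. ∎

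### 5.2 Proof of Lemma 4.2

The mean update of relay $i$ is
$$\mathsf A_i\xi_i+\frac{\mathsf b_i}{|\mathcal P_i|}\sum_{e\in\mathcal P_i}G(u_e).$$
Take $\xi_0^*(\vartheta)=F(\vartheta)$ and $\xi_i^*(\vartheta)=-\mathsf A_i^{-1}\mathsf b_iG(\vartheta)$. Since $H_i(0)=1$, every output equals $\vartheta$.

The matrix $A$ is block triangular, with diagonal blocks $-1$ and $\mathsf A_i$. This proves (R1). For $e\in\mathcal P_i$, the nonzero blocks of $B_e$ and $C_i$ are $\mathsf b_iG'(\theta)/|\mathcal P_i|$ and $\mathsf c_i/G'(\theta)$. Those of $B_o$ and $C_0$ are $F'(\theta)$ and $1/F'(\theta)$. These expressions give (9) and
$$\zeta_l=\sum_{e\in\bar{\mathcal E}}B_e\eta_{l,e}/K_e. \tag{13}$$

Choose $a\in(\frac12,1)$ so that all eigenvalues of $A$ have real part below $-a$. Then $|\Phi_{k,l}|\le c(l/k)^a$, and likewise for each diagonal block. The inputs $y_{k,i}$ are bounded. So the states are bounded, and their increments are $O(1/k)$, deterministically.

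We claim that $\|x_{k,i}\|_q=O(k^{-1/2})$ for every $q\geq2$. This holds for the running mean at the source. Proceed along the acyclic order. The input error $y_{k,i}-G(\theta)$ is the average over $e\in\mathcal P_i$ of
$$\big[\bar z_{k-1,e^-}-G(\theta)\big]+\frac{r_{k,e}}p\big[z_{k,e}-\bar z_{k-1,e^-}\big]+\Big(\frac{r_{k,e}}p-1\Big)\big[\bar z_{k-1,e^-}-\bar z_{k-1,i}\big].$$
By induction, the first term contributes at most $c\sum_{l\le k}l^{-3/2}(l/k)^a$ to $\|x_{k,i}\|_q$. The second is a bounded martingale difference, and Lemma 5.1 applies to the third. Together these two contribute at most
$$c\Big(\sum_{l\le k}l^{-2}(l/k)^{2a}\Big)^{1/2}+c\sum_{l\le k}l^{-2}(l/k)^a .$$
All these bounds are $O(k^{-1/2})$, as is the initial-state term. This proves the claim and (R2).

Now use (11) with $n$ large and fixed. The $\rho^{(1)}$ sum has second moment at most $c\sum_{l\le k} l^{-5/2}(l/k)^{2a}=o(1/k)$. The initial term and the other two remainder sums are $O(k^{-a})$ in $L^2$, by Lemma 5.1 and the fourth-moment bound. By (13),
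$$\sqrt k(\theta_{k,i}-\theta)-W_k\to0\quad\text{in }L^2,$$
where $W_k$ is defined by (12) with this fixed $n$. The terms with $l\le k/R$ contribute $O(R^{1-2a})$ to $\mathbb EW_k^2$, and the others contribute $I_R+o(1)$. Letting $R\to\infty$ gives the variance formula.

The displayed difference is bounded in every $L^q$, so it tends to zero in every $L^q$. Given the chain, the scores are independent and centered. They satisfy $\eta_{l,e}^2\le cK_e$, with $c$ depending only on $F,G,\Omega,p$. By Hoeffding's inequality, $W_k$ is sub-Gaussian with variance proxy at most $cV+o(1)$. All estimates are uniform over a small closed neighborhood of $\theta$, on which the error constant is at most $2V$. This proves (6). ∎

### 5.3 Proof of Theorem 4.1

**Part I: The filters exist.** The map $t\mapsto g(S^{(t)})$ is continuous and strictly increasing, and $g(S^{(t)})\ge t$. Thus (4) determines $t_j>t_{j-1}$.

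Over a common denominator, the ratio in (4) is a quotient of positive even polynomials of degrees $2N$ and $2N+2$. Spectral factorization gives a strictly proper real $H^{(j)}$ of order at most $N+1$. By Lemma 5.2(i), $H^{(j)}(0)^2=g(|H^{(j)}|^2)=1$. Hence $H^{(j)}$ is admissible.

By (9), $S_0\le S^{(t_0)}$. A sensor $i$ at distance $j$ with parent $i'$ has $S_i=|H^{(j)}|^2(S_{i'}+1)$. By induction, $S_i\le S^{(t_j)}$. Lemma 4.2 gives
$$KV\le t_d+\lambda\int\Psi\,d\mu. \tag{14}$$

**Part II: Estimates for $\Psi$.** Let $\varrho=(d/b)^{1/N}$, which tends to one. For large $d$,
$$\int\Psi\,d\mu=\frac{N(\varrho-1)}\pi=(1+o(1))\frac{\ln d}\pi,\qquad \Psi\le\Psi(0)\le\frac{2\varrho}{\pi b}\le\frac1b. \tag{15}$$
The sum defining $\Psi$ is a left Riemann sum of a decreasing function. Therefore
$$\Psi(\omega)\ge\frac2\pi\int_b^d\frac{d\alpha}{\omega^2+\alpha^2}=\frac2{\pi|\omega|}\arctan\frac{(d-b)|\omega|}{\omega^2+bd}.$$
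Since $1/\phi-\cot\phi$ increases on $(0,\pi/2)$, we have $1/\arctan x\le2/\pi+1/x$ for $x>0$. Hence, for large $d$,
$$1/\Psi(\omega)\le|\omega|+2b+2\omega^2/d .$$

Use the subadditivity of $x\mapsto\ln(1+x)$ on these three terms. Splitting the integral at $|\omega|=\lambda$ gives
$$\int\ln\Big(1+\frac{|\omega|}\lambda\Big)d\mu_0\le\frac{\ln(4\lambda^2+1)}{2\pi\lambda}+\frac1{\pi\lambda}\int_1^\infty\frac{\ln(1+x)}{x^2}dx .$$
Also, $\int\omega^{-2}\ln(1+\omega^2/x^2)\,d\mu=1/x$ for $x>0$. Consequently,
$$\Lambda:=\int\ln\Big(1+\frac1{\lambda\Psi}\Big)d\mu_0\le\frac{\ln\lambda+O(1)}{\pi\lambda}+\frac{2b}\lambda+\sqrt{\frac2{\lambda d}}=(1+o(1))\frac{\ln d}{\pi\lambda}.$$

**Part III: Accumulation over the hops.** By the choice of $\lambda$, for large $d$,
$$d\Lambda\le\frac{(2+o(1))\ln\ln d}{1+\epsilon}\le2\ln b .$$
Equation (4) gives $g(S^{(t_j)})\le\exp(\Lambda)\,g(S^{(t_{j-1})})$. By (15), $g(S^{(t_0)})\le4t_0+\lambda/b\le2\lambda/b$. Thus
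$$t_d\le g(S^{(t_d)})\le2\lambda b=o(\lambda\ln d).$$
Now (14) and (15) give $KV\le(1+o(1))\lambda\ln d/\pi=(1+\epsilon+o(1))\Gamma_d$. ∎

### 5.4 Proof of Theorem 4.2

Fix a regular algorithm, and put $\nu=1+1/L$ and $u=\nu KV$. Let $\mathcal E_0=\{o\}$. For $j\ge1$, let the cell $\mathcal E_j$ consist of the link $j-1\to j$ and its return path. Define
$$D_j=\sum_{e\in\mathcal E_j}\frac K{K_e}|T_{n,e}|^2,\qquad M_j=D_0+\dots+D_j .$$
Then $M_n=S_n$.

**Part I: Two inequalities for each cell.** Let $\chi_j$ equal zero on sensor $j-1$ and all earlier cells, and one on sensor $j$ and all later cells. Interpolate linearly along the return path of cell $j$. The gradient of $\chi_j$ is supported on $\mathcal E_j$, and $\sum_e(\nabla_e\chi_j)^2=\nu$.

For $f\in\mathcal E_0\cup\dots\cup\mathcal E_{j-1}$, identity (8) reads
$$T_{n,f}=\sum_{e\in\mathcal E_j}(\nabla_e\chi_j)\,T_{n,e}T_{e^-,f}. \tag{16}$$
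Apply Cauchy–Schwarz and sum over $f$ with weights $K/K_f$. This gives $M_{j-1}\le D_j\Sigma_j$, where
$$\Sigma_j=\sum_{e\in\mathcal E_j}(\nabla_e\chi_j)^2S_{e^-},\qquad\int\Sigma_j\,d\mu\le u .$$
Therefore, for almost every $\omega$,
$$M_j\ge M_{j-1}(1+1/\Sigma_j). \tag{17}$$

Next put $Y_j=\sum_{e\in\mathcal E_j}(\nabla_e\chi_j)T_{n,e}$. Taking $f=o$ and $s=0$ in (16) gives $Y_j(0)=1$. Since $|Y_j|^2\le\nu D_j$, Lemma 5.2(i) gives $g(D_j)\ge1/\nu$. By Lemma 5.2(ii) and (7),
$$g(M_j)\ge j/\nu,\qquad g(M_n)\le u/\nu .$$
In particular, $u\ge n$. Integrating the logarithm of (17) now yields, for $1\le j\le n$,
$$\sum_{l=j+1}^n\int\ln(1+1/\Sigma_l)\,d\mu_0\le\ln(u/j). \tag{18}$$

**Part II: The least loss per cell.** Use $\ln(1+1/x)\ge1/(1+x)$ and Cauchy–Schwarz. For $W\ge1$,
$$\int\ln(1+1/\Sigma_l)\,d\mu_0\ge\frac{\Big(\int_{|\omega|\le W}(\omega^2+\frac14)^{-1/2}d\mu\Big)^2}{\int_{|\omega|\le W}(1+\Sigma_l)\,d\mu}\ge\frac{\ln^2W}{\pi^2(u+W)}.$$
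Take $W=u/\ln u$. Since $u\ge n$, the right side is at least $(1-o(1))\ln^2n/(\pi^2u)$.

Put $y=u/n$ and $j=\lceil n/\ln\ln n\rceil$. Then (18) gives
$$y\ln(y\ln\ln n)\ge(1-o(1))\frac{\ln^2n}{\pi^2}.$$
If $y\le\ln^2n$, the logarithm on the left is at most $(2+o(1))\ln\ln n$. Hence $u\ge(1-o(1))\Gamma_n$. If $y>\ln^2n$, the same bound is immediate. This proves the first claim.

For finite $L$, the network is balanced and strongly connected, with $\Delta\le4$ and depth $n+L-1$. Take $L=\lceil\ln d\rceil$ and $n=d-L+1$, so that $\Gamma_n/\nu\sim\Gamma_d$. Theorem 4.1 supplies the matching upper bounds. ∎

### 5.5 Proof of Theorem 4.3

**Part I: The lower bound.** By (7) and Lemma 5.2(iii), on a line $\operatorname{Re}s=\sigma>-\frac12$,
$$\sum_{e\in\mathcal E}|T_{i,e}(s)|^2\le\frac{KV}{2\sigma+1},\qquad|T_{i,o}(s)|^2\le\frac{JV}{2\sigma+1}. \tag{19}$$
For $i\ne0$, take $\chi$ to be the indicator of $i$ in (8):
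$$T_{i,o}=\sum_{e^+=i}T_{i,e}T_{e^-,o}-\sum_{e^-=i}T_{i,e}T_{i,o}. \tag{20}$$
At $s=0$, equations (7), (19) and (20) give $\Delta KV\ge1$. So we may choose $\sigma\geq 1$ with $2\sigma+1=3\Delta KV$.

On this line, let $a_+$ and $a_-$ be the sums of $|T_{i,e}(s)|$ over the incoming and outgoing links of $i$. By (19), $a_++a_-\le3^{-1/2}$. Then (20) gives
$$|T_{i,o}|\le\frac{a_+}{1-a_-}\max_{e^+=i}|T_{e^-,o}|\le3^{-1/2}\max_{e^+=i}|T_{e^-,o}| .$$

For a sensor $i$ at distance $d$, this inequality can be applied $d$ times. With (19), it gives $|T_{i,o}|^2\le2JV\exp(-d)$ on $\operatorname{Re}s=\sigma$. On $\operatorname{Re}s=-\frac14$, (19) gives $|T_{i,o}|^2\le2JV$. Hadamard's three-lines theorem yields
$$1=|T_{i,o}(0)|^2\le2JV\exp\Big(-\frac d{4\sigma+1}\Big).$$
Since $4\sigma+1\le6\Delta KV$, we obtain (10). The asymptotic form follows by treating $V\le d$ and $V>d$ separately.

**Part II: A network attaining the order.** The sensors are the binary strings of length at most $d$, with the empty string as source. Both strings of length one have the source as parent. For $r\ge2$, the parents of $x_1\cdots x_r$ are $x_3\cdots x_r0$ and $x_3\cdots x_r1$.

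Join each parent and child in both directions. A sensor has at most two parents and four children. So $\Delta\le12$, and the depth is $d$.

Run Algorithm 1 with all parents and the common filter $H=(\tau+\frac12)/(s+\tau+\frac12)$, where $\tau>0$. On $\operatorname{Re}s=-\frac12$ we have $|H|^2\le\exp(1/\tau)$. Direct integration gives
$$\|H^l\|^2=\frac\tau2\Big(1+\frac1{2\tau}\Big)^{2l}\binom{2l-2}{l-1}4^{1-l}\le\frac\tau2\cdot\frac{\exp(l/\tau)}{\sqrt l}. \tag{21}$$
Take $\tau=2d/\ln d$. The last factor is log-convex in $l$, and is at most two at $l=1$ and $l=d$. Hence $\|H^l\|^2\le\tau$ for $1\le l\le d$.

Start at a string $i$ of length $r$ and repeatedly move to a uniformly chosen parent. After $l<r$ moves, the position is uniform on $2^{\min(l,r-l)}$ strings. By (9), a link $f$ that can be used at move $l+1$ has
$$T_{i,f}=\mathbb P(\text{the walk uses }f)\,H^{l+1}.$$
Also, $T_{i,o}=H^r/(s+1)$. Therefore
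$$\int S_i\,d\mu\le\tau\sum_{l=0}^{r-1}2^{-\min(l,r-l)}+\frac KJ\exp(d/\tau)\le4\tau+\frac KJ\sqrt d .$$
Lemma 4.2 completes the proof. ∎

### 5.6 Proof of Theorem 4.4

Choose $c_0\ge1$ so that the divergence between Bernoulli laws with means $G_e(x)$ and $G_e(y)$ is at most $c_0(x-y)^2$, for all $x,y\in\Omega$ and $e\in\bar{\mathcal E}$. Set
$$R=\lceil8000c_0U\rceil,\qquad \Upsilon=1+\ln R,\qquad q=\lceil\ln(200c_0|\mathcal E|U\Upsilon)\rceil .$$
For large $n$, put
$$\delta=(100c_0n)^{-1/2},\qquad\ell=\delta\sqrt{Rn}+\sqrt{3(q+1)U}.$$
Take $n$ so large that $\theta+\delta\in\Theta$, and that the bounds (6) of orders $1$ and $q+1$ hold for all $k\ge n$ with an extra factor two.

For $x\in\{0,1\}$, let $P_x$ be the law of the system up to time $Rn$ under $\vartheta_x=\theta+x\delta$. Fix a sensor $i$ at distance $d$. Chebyshev's inequality gives $P_x(|\theta_{Rn,i}-\vartheta_x|\ge\delta/2)\le0.1$. So the two laws of $\theta_{Rn,i}$ are at total variation distance at least $0.8$.

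**Part I: Clipping.** Define a modified law $Q_x$. The source measures $\theta$ up to time $n$ and $\vartheta_x$ afterwards. For $k>n$, each link input is clipped to within $\ell/\sqrt{k-1}$ of $\theta$.

Under $P_x$, put $Y=(k-1)(\theta_{k-1,j}-\vartheta_x)^2/U$. The mean square of the clipping displacement at sensor $j$ is at most
$$\frac U{k-1}\mathbb E\big(Y-3(q+1)\big)_+\le\frac U{k-1}\cdot\frac{2(q+1)!}{(3(q+1))^q}\le\frac{2U3^{-q}}{k-1}.$$
The chain rule for divergence gives
$$D_{\rm KL}(P_x\|Q_x)\le c_0n\delta^2+2c_0|\mathcal E|U\Upsilon3^{-q}\le0.02 .$$
By Pinsker's inequality, $P_x$ and $Q_x$ are within $0.1$ in total variation. So the laws of $\theta_{Rn,i}$ under $Q_0$ and $Q_1$ are at distance at least $0.6$.

Let $X$ be a fair bit and run $Q_X$. Pinsker's inequality, applied again, gives
$$I(X;\theta_{Rn,i})\ge0.6^2/2=0.18. \tag{22}$$

**Part II: Percolation.** Condition on the seed, the chain and all bits up to time $n$. These are independent of $X$. The later bits form a Bayesian network. A measurement bit has parent $X$, and the parents of a link bit are the earlier bits obtained by its sender.

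The success probability of a link bit at time $k$ ranges over a subinterval of $G(\Omega)$ of length at most $c\ell/\sqrt{k-1}$. For two laws on its parents, the resulting success probabilities differ by at most this length times their total variation distance. The set $G(\Omega)$ is bounded away from $0$ and $1$. Pinsker's inequality therefore gives $\eta^{\rm KL}\le c\ell^2/(k-1)$.

Every path from $X$ to a bit obtained by $i$ ends with $d$ link bits. They occur at increasing times along a directed walk ending at $i$, and there are at most $\Delta^d$ such walks. Lemma 5.3 and a union bound give
$$I(X;\theta_{Rn,i})\le\frac{(c\Delta\ell^2\Upsilon)^d}{d!}\le\Big(\frac{3c\Delta\ell^2\Upsilon}d\Big)^d .$$
With (22), this gives $d\le c\Delta\ell^2\Upsilon$. Finally, $\Upsilon\le c\ln(2U)$ and $\ell^2\le cU\ln(2|\mathcal E|U)$.

The upper bound on the best proxy follows from Lemma 4.2 and Theorem 4.1. ∎

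### 5.7 Proof of Proposition 4.1

The value $T_{i,f}(0)$ is the equilibrium response of the linearized algorithm to a unit offset on link $f$. The tracker equations in (3) give $\hat x_e=x_{e^-}+I_{\{e=f\}}$. The fusion equations then become
$$\sum_{e^+=i}(x_i-x_{e^-})+\kappa I_{\{i=0\}}x_0=I_{\{i=f^+\}},\qquad\kappa=\frac{|F'(\theta)|}{pa_0}.$$
The matrix of this system is positive definite, so $A$ is nonsingular. Thus (R1) holds with every state equal to $\vartheta$.

The solution is $x_i=1/\kappa+\min(i,f^+)$. By (19) at $s=0$,
$$KV\ge\sum_{f\in\mathcal E}T_{d,f}(0)^2\ge2\sum_{j=1}^{d-1}j^2+d^2=\frac{2d^3+d}3 .$$
This completes the proof. ∎

## 6 Numerical example

Take the two-way path with standard Gaussian noises, zero thresholds, $\theta=0$ and $p=1/2$. Then $J=2/\pi$ and $K=1/\pi$.

Use Algorithm 1 with the first-order filter in (21) and $\tau=d$. Since
$$\sum_{l=1}^d\binom{2l-2}{l-1}4^{1-l}=2d\binom{2d}d4^{-d}\le2\sqrt{d/\pi},$$
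Lemma 4.2 gives $KV\le\exp(1)\,(d^{3/2}/\sqrt\pi+1/2)$. The table evaluates this bound and Proposition 4.1. The entries are proved bounds, not simulation results.

| Depth $d$ | Equal-weight EFTQDI: $KV$ at least | First-order relays: $KV$ at most |
|---:|---:|---:|
| 5 | 85 | 19 |
| 10 | 670 | 50 |
| 100 | 666,700 | 1,535 |

One state per sensor thus already gives a large improvement on short paths. The spectral design lowers the growth further, to $O(\Gamma_d)$. Its formula is asymptotic and should not be used as an approximation at these depths.

## 7 Conclusion

We studied one measuring sensor, a scalar parameter and identical links, with estimates serving as the transmitted signals. For regular stochastic approximation on bounded-degree networks, depth determines the optimal error constant up to logarithmic factors. The best such networks give order $d/\ln d$. The worst give $(1+o(1))\,d\ln^2d/(2\pi^2K\ln\ln d)$.

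Several questions remain open. On the two-way path, the leading constant is determined only within a factor of two. For arbitrary algorithms, our lower bound needs (6), and we do not claim it under a second-moment condition alone. Vector parameters, other encoders and finite-time behavior are not treated.

## References

Bajovic, D., Jakovetic, D., Kar, S., Vukovic, M. (2026). Tackling heavy-tailed noise in distributed estimation: Asymptotic performance and tradeoffs. arXiv:2603.20728.

Barooah, P., Hespanha, J. P. (2008). Estimation from relative measurements: Electrical analogy and large graphs. *IEEE Transactions on Signal Processing*, 56, 2181–2193.

Benveniste, A., Métivier, M., Priouret, P. (1990). *Adaptive Algorithms and Stochastic Approximations*. Springer.

Carpentiero, M., Scala, F., Matta, V., Sayed, A. H. (2026). A fundamental limit in decentralized decision-making. arXiv:2609.07479.

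Combes, J. M., Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Communications in Mathematical Physics*, 34, 251–270.

Da Col, A., Rojas, C. R. (2026). Do hierarchical networks actually learn? Insights from word-of-mouth estimation. arXiv:2611.20806.

Domanovitz, E., Khina, A., Philosof, T., Kochman, Y. (2023). Information velocity of cascaded Gaussian channels with feedback. arXiv:2311.14223.

Evans, W. S., Schulman, L. J. (1999). Signal propagation and noisy circuits. *IEEE Transactions on Information Theory*, 45, 2367–2373.

Kar, S., Moura, J. M. F., Ramanan, K. (2012). Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication. *IEEE Transactions on Information Theory*, 58, 3575–3605.

Ke, J., Lu, X., Zhao, Y., Zhang, J. F. (2024). Signal-comparison-based distributed estimation under decaying average data rate communications. arXiv:2405.18694.

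Krishnamurthy, V., Rojas, C. R. (2024). Slow convergence of interacting Kalman filters in word-of-mouth social learning. arXiv:2410.08447.

Lin, F., Fardad, M., Jovanović, M. R. (2012). Optimal control of vehicular formations with nearest neighbor interactions. *IEEE Transactions on Automatic Control*, 57, 2203–2218.

Ling, Y. H., Scarlett, J. (2021). Simple coding techniques for many-hop relaying. arXiv:2112.07120.

Liu, X., Ke, J., Shao, M., Zhao, Y. (2026). Asymptotically efficient recursive identification under one-bit communications achieving original CRLB. arXiv:2603.11964.

Middleton, R. H., Braslavsky, J. H. (2010). String instability in classes of linear time invariant formation control with limited communication range. *IEEE Transactions on Automatic Control*, 55, 1519–1530.

Polyanskiy, Y., Wu, Y. (2015). Strong data-processing inequalities for channels and Bayesian networks. arXiv:1508.06025.

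Vives, X. (1993). How fast do rational agents learn? *Review of Economic Studies*, 60, 329–347.

Wang, Y., Guo, J., Zhao, Y., Zhang, J. F. (2024). Distributed estimation with quantized measurements and communication over Markovian switching topologies. arXiv:2412.10979.
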